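\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title{An Eckart--Young theorem and tail bounds for the condition
number in nonconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We attach a condition number $\kappa$ to the problem of
minimizing $m$ continuous, possibly nonconvex, functions on a compact
subset of the unit ball of $\R^n$. It measures the sensitivity of the
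whole set of global weakly efficient points. Its reciprocal is exactly
the distance to ill--conditioning among vector equilibrium problems.
It bounds from below the distance under arbitrary perturbations of the
objectives, measured in a third order seminorm. Our main result
concerns polynomial objectives on a semialgebraic set. After a random
quadratic term with $mn+1$ independent coefficients of bounded density
is added, $\kappa$ exceeds $t$ with probability $O(1/t)$, and this
order is optimal. For a fixed noise level, the expectation of
$\log^+\kappa$ is bounded by a polynomial in $n$, $m$ and the logarithm
of the degrees and of the number of constraints, whatever the
coefficients of the problem. A weaker tail bound holds for sufficiently
smooth objectives. Finally, on a ball and for $n\ge m\ge3$, we show
that third derivatives cannot be omitted from the distance.
\end{abstract}

\begin{quote}\small
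\textbf{Key words.} Condition number; Eckart--Young theorem; smoothed
analysis; nonconvex multiobjective optimization.

\textbf{Mathematics subject classification.} 49K40, 90C31, 90C29,
90C26, 14P10
\end{quote}

\section{Introduction}

A condition number is expected to answer three questions: how fast the
solutions move with the data, how far the problem is from losing its
stability, and how often problems of a given class are badly behaved.
For linear equations the first two questions are linked by the
Eckart--Young theorem. This link was carried over to linear programming
by Renegar \cite{Ren}, to generalized equations by Dontchev, Lewis and
Rockafellar \cite{DLR}, and to smooth scalar minimization by Zolezzi
\cite{Zol}. Demmel \cite{Dem} used it to answer the third question for
several problems of numerical analysis. B\"urgisser, Cucker and Lotz
\cite{BCL} extended his estimates to small random perturbations of an
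arbitrary instance.

Condition numbers for multiobjective problems were introduced by
Bianchi, Miglierina, Molho and Pini \cite{BMMP}. Their distance theorems
require convex objectives, and perturbations that add the same function
to every objective. They single out two difficulties. Without convexity,
first order conditions no longer describe the solution set. Moreover,
the effect of general perturbations on this set is unknown.

The purpose of this paper is to address all three questions without
these two restrictions. We leave first order conditions aside and
perturb directly the comparison between a candidate $x$ and a competitor
$y$, by a term $k(y-x)$. Linear functions $k$ give the usual tilts.
Allowing every small $k$ of class $C^{1,1}$ leads to a condition number
$\kappa(f)$ with the following properties.

First, $1/\kappa(f)$ \emph{equals} the distance to ill--conditioning in
the class of vector equilibrium problems (Theorem \ref{EY}). When only
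the objectives are perturbed, each in its own way, we obtain an
inequality of the type considered in \cite{Zol,BMMP}: no perturbation
whose derivatives of order one to three are smaller than $1/\kappa(f)$
destroys the Lipschitz stability of the solution set (Corollary
\ref{objectives}). We do not prove equality in this smaller class.

Second, and this is the main result, $\kappa$ is rarely large. Let $f$
be a polynomial map of degree at most $D$. Let the feasible set be a
compact subset of the unit ball, described by at most $D$ polynomials of
degree at most $D$. Add to $f$ the term $a(x)=Px+\frac s2|x|^2(1,\dots,1)$,
whose $N=mn+1$ coefficients are independent with densities at most
$1/\sigma$. Then (Theorem \ref{tail})
\[
\Prob\{\kappa(f+a)>t\}\le\frac{(DN)^{CN^5}}{\sigma t},
\]
with an absolute constant $C$. No constraint qualification, rank
condition or bound on the coefficients is needed. Thus, with high
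probability, the whole global solution set withstands every smooth
perturbation of the objectives below a threshold with polynomially many
digits. The order $1/t$ is optimal, and the constant must grow at least
exponentially with $n$. For objectives of class $C^l$ with $l$ large,
the tail is $O(t^{-1+\beta})$, where $\beta\to0$ as $l\to\infty$
(Theorem \ref{smooth}).

Third, the passage from the second order pseudodistance of
\cite{Zol,BMMP} to a third order one is forced. On a ball, for
$n\ge m\ge3$, there is a nonempty $C^2$--open set of problems that are
all at second order distance zero from ill--conditioning (Theorem
\ref{second}).

The closest earlier results that we know are qualitative. Smale
\cite{Smale}, de Melo \cite{deMelo} and Wan \cite{Wan} studied the
stratification and topological stability of critical and local Pareto
sets of generic smooth maps; see also \cite{LP}. The results of Ioffe
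\cite{Ioffe} and of Daniilidis and Pang \cite{DP} give Lipschitz
stability at almost every member of a semialgebraic family of problems.
They provide no rate, and they do not cover perturbations leaving the
family. The estimates of \cite{Dem,BCL} do not apply here, since
$1/\kappa$ is not given as the distance to an algebraic variety in a
finite dimensional space. The smoothed analysis of Pareto sets in
\cite{MO,BR} counts the solutions of discrete problems.

Several of our tools are borrowed. The fixed point argument in Section 3
is that of \cite{BMMP}. The use of a rank one Lipschitz perturbation to
reach ill--conditioning comes from the theory of the radius of metric
regularity \cite{DLR,GK}. Differentiation along semialgebraic selections,
and the passage to smooth data through Taylor polynomials, follow
Yomdin's approach to near--critical values \cite{Yom}. The step specific
to our problem is a finite certificate of bad conditioning. It eliminates
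the infinite dimensional perturbation $k$, and it remains effective when
competitors approach the candidate at unrelated scales.

Section 2 collects the preliminaries. The distance theorem is proved in
Section 3 and the probability estimates in Section 4. Section 5 deals
with second order distances.

\section{Notations and preliminaries}

Throughout, $B$ is the closed unit ball of $\R^n$ and $K\subset B$ is
nonempty and compact. We use the Euclidean norm on $\R^n$ and the maximum
norm on $\R^m$. The norm of an $m\times n$ matrix is the largest Euclidean
norm of its rows, and $|D^2h|$ is the largest operator norm of the
Hessians of the $h_i$. Inequalities between vectors are componentwise,
and $\e=(1,\dots,1)$. Lipschitz constants are denoted by $\lip$ and the
Hausdorff distance by $d_H$. We put $d(x,\emptyset)=+\infty$ and
$d_H(\emptyset,\emptyset)=0$.

A vector $\nu$ is a \emph{proximal normal} to $K$ at $x\in K$, written
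$\nu\in N_K^P(x)$, if for some $\theta\ge0$
\begin{equation}\label{prox}
\langle\nu,y-x\rangle\le\theta|y-x|^2\qquad\text{for all }y\in K.
\end{equation}
Such a vector is orthogonal to the velocity of every differentiable
curve in $K$ that passes through $x$ at an interior parameter value.
Every limiting normal at $x$ is a limit of proximal normals at points
tending to $x$ \cite[Ch.~6]{RW}.

\begin{thm}[\cite{Nadler,Lim}]\label{Lim}
Let $T,T':K\rightrightarrows K$ have nonempty closed values and be
$\theta$--Lipschitz for $d_H$, with $\theta<1$. Then their sets of fixed
points are nonempty, and the Hausdorff distance between these sets is at
most $(1-\theta)^{-1}\sup_xd_H(T(x),T'(x))$.
\end{thm}

\subsection{Parametric multiobjective problems}

For a continuous $f:K\to\R^m$, let $WE_f$ be the set of weakly efficient
points of $f$ on $K$:
\[
WE_f=\{x\in K:\ \max_i\,[f_i(y)-f_i(x)]\ge0\ \text{ for all }y\in K\}.
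\]
For $p\in\R^n$ we write $WE_f(p)$ for the weakly efficient set of
$f-\langle p,\cdot\rangle\e$. The global condition number and the
pseudodistance of \cite{BMMP} are
\[
c^*(f)=\limsup_{p,p'\to0,\ p\ne p'}\frac{d_H(WE_f(p),WE_f(p'))}{|p-p'|},
\qquad d^*(f,g)=\lip(Df-Dg).
\]

Let $Y$ be the space of $C^1$ maps $k:\R^n\to\R^m$ with $k(0)=0$ and
\[
\|k\|=\max\{|Dk(0)|,\ \lip Dk\}<\infty .
\]
It contains the space $Q$ of the maps
\[
q(d)=Pd+\tfrac s2|d|^2\e,\qquad P\in\R^{m\times n},\ s\in\R .
\]
The dimension of $Q$ is $N=mn+1$, and $\|q\|=\max\{|P|,|s|\}$. The entries
of $P$ and the number $s$ are the \emph{coordinates} of $q$.

A \emph{vector equilibrium problem} is given by a continuous map
$F:K\times K\to\R^m$ with $F(x,x)=0$. For $k\in Y$ we set
\[
S_F(k)=\{x\in K:\ \max_i\,[F_i(x,y)-k_i(y-x)]\ge0\ \text{ for all }y\in K\}.
\]
The map $S_F$ has closed graph. The multiobjective problem corresponds to
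$F(x,y)=f(y)-f(x)$, and in this case we write $f$ in place of $F$. Thus
$S_f(0)=WE_f$ and $S_f(\langle p,\cdot\rangle\e)=WE_f(p)$.

\subsection{Semialgebraic functions of one variable}

We need the following case of effective quantifier elimination.

\begin{thm}[{\cite[Theorem 14.16]{BPR}}]\label{QE}
Consider a prenex formula over $\R$ with two free variables and three
blocks of quantifiers, of sizes $k_1,k_2,k_3$. Suppose that it involves
at most $E\ge2$ polynomials, of degree at most $E$. Then it is equivalent
to a quantifier free formula in which the number and the degrees of the
polynomials are at most $E^{Ck_1k_2k_3}$, where $C$ is an absolute
constant.
\end{thm}

The next lemma rests on a classical argument for multivalent functions.

\begin{lem}\label{logder}
Let $\phi:T\subset\R\to\R$ be semialgebraic, and suppose that
$\Pi(t,\phi(t))=0$ on $T$ for a nonzero polynomial $\Pi$ of degree at
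most $\Delta$. Then, for every $M>0$, the inequality
$|\phi'(t)|\le M|\phi(t)|$ holds outside a subset of $T$ of measure at
most $C\Delta^3/M$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Up to finitely many points, $T$ is a finite union of open intervals on
which $\phi$ is analytic. The intervals on which $\phi$ is constant can
be ignored. On the others $\Pi_0(t,\phi(t))=0$, where $\Pi_0(t,z)$ is
the product of the distinct complex irreducible factors of $\Pi$ that
involve both variables.

Regard $\Pi_0$ as a polynomial in $z$. Its leading coefficient, its
constant coefficient and its discriminant are nonzero polynomials in
$t$. Their complex zeros form a set $\Xi$ of at most $4\Delta^2$ points.
Let $t_0\notin\Xi$ belong to one of the remaining intervals, and put
$R=d(t_0,\Xi)$. The germ of $\phi$ at $t_0$ extends holomorphically and
without zeros to the disc $|t-t_0|<R$. It takes each value at most
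$\Delta$ times there, because $\Pi_0(\cdot,z)\not\equiv0$ for every $z$.

By Bloch's theorem, the image of $\log\phi$ contains an open disc of
radius $c_0R|\phi'(t_0)/\phi(t_0)|$, with $c_0>0$ absolute. This radius
is at most $\pi\Delta$. Otherwise the disc would contain $\Delta+1$
points that are congruent modulo $2\pi i$. Hence
$|\phi'(t_0)|>M|\phi(t_0)|$ implies $d(t_0,\Xi)<\pi\Delta/(c_0M)$, and
the estimate follows.
\end{proof}

\section{Condition number: the distance theorem}

\begin{defn}\label{def}
A number $\eps>0$ is \emph{admissible} for $F$ if
\[
d_H(S_F(k),S_F(k'))\le\|k-k'\|/\eps
\qquad\text{whenever }\|k\|,\|k'\|<\eps .
\]
Let $\rho(F)$ be the supremum of the admissible numbers, or $0$ if there
are none. The \emph{condition number} of $F$ is $\kappa(F)=1/\rho(F)$.
The problem is \emph{well--conditioned} if $\kappa(F)<\infty$, and
\emph{ill--conditioned} otherwise.
\end{defn}

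Every positive $\eps<\rho(F)$ is admissible, and $F$ is well--conditioned
exactly when $S_F$ is Lipschitz near $0$. Clearly $c^*(f)\le\kappa(f)$.

\begin{example}
Let $K$ be convex, and let the $f_i$ be differentiable with
$f_i-\frac\mu2|\cdot|^2$ convex, where $\mu>0$. If $\|k\|<\mu$, the
functions $y\mapsto f_i(y)-k_i(y-x)$ are convex. The first order
conditions then show that $S_f(k)$ consists of the minimizers of the
convex combinations of the functions $f_i-\langle\nabla k_i(0),\cdot\rangle$.
Each of these minimizers is a $(1/\mu)$--Lipschitz function of $Dk(0)$.
Hence $\kappa(f)\le1/\mu$. In particular, for $K=B$, $m=1$ and
$f(x)=\frac12\langle Ax,x\rangle$ with $A$ symmetric positive definite,
we find $\kappa(f)=c^*(f)=\|A^{-1}\|$.
\end{example}

\begin{rem}
A distance theorem for the whole solution set needs a Lipschitz constant
on a ball of parameters, as in Definition \ref{def}. The modulus at $0$
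is not enough, even under convexity. On $[-3,3]$, take $f(x)=x^4/4+x$
and $g(x)=x^4/4$. Then $c^*(f)=1/3$ and $d^*(f,g)=0$, while
$c^*(g)=\infty$. This pair satisfies the hypotheses of
\cite[Theorem 4.9]{BMMP}, which therefore needs the same modification.
\end{rem}

The following lemma detects a failure of admissibility by a finite
dimensional minimization.

\begin{lem}\label{reduction}
If $\eps$ is not admissible for $F$, there are $k\in Y$ and $x_0\in K$
for which the problem
\begin{equation}\label{aux}
\min\{\|q\|+\eps|x-x_0|:\ q\in Q,\ x\in S_F(k+q)\}
\end{equation}
is solvable, has value smaller than $\eps-\|k\|$, and has $q\ne0$ at
every solution.
\end{lem}

\begin{proof}
Take a pair $k,k'$ violating the inequality of Definition \ref{def}, and
divide the segment between them into short equal pieces. By the triangle
inequality, the endpoints of one piece also violate it. We may therefore
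assume that $\|k\|+\|k'-k\|<\eps$, and that some $x_0\in S_F(k')$
satisfies $\eps\,d(x_0,S_F(k))>\|k'-k\|$. Put
\[
q_0(d)=D(k'-k)(0)\,d-\tfrac12\lip(Dk'-Dk)\,|d|^2\e .
\]
Then $\|q_0\|=\|k'-k\|$ and $k+q_0\le k'$ pointwise, so that
$x_0\in S_F(k+q_0)$. The feasible set of \eqref{aux} is closed, hence
the minimum is attained, and it is at most $\|q_0\|$. Feasible points
with $q=0$ give a larger value.
\end{proof}

A \emph{perturbation} of $F$ is a Lipschitz map $H:K\to Y$,
$x\mapsto H_x$. We set
\[
(F+H)(x,y)=F(x,y)+H_x(y-x),\qquad
\|H\|=\max\{\sup_{x\in K}\|H_x\|,\ \lip H\}.
\]
By definition,
\begin{equation}\label{fix}
x\in S_{F+H}(k)\iff x\in S_F(k-H_x).
\end{equation}

\begin{thm}\label{EY}
For every vector equilibrium problem $F$ and every perturbation $H$ we
have $\rho(F+H)\ge\rho(F)-\|H\|$. Moreover,
\[
\frac1{\kappa(F)}=\inf\{\|H\|:\ F+H\text{ is ill--conditioned}\}.
\]
\end{thm}

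\begin{proof}
Let $\eps$ be admissible for $F$, and let $\eta=\|H\|<\eps$. The sets
$S_F(k)$ with $\|k\|<\eps$ are either all empty or all nonempty. In the
first case $\eps-\eta$ is admissible for $F+H$ by \eqref{fix}. In the
second case, for $\|k\|<\eps-\eta$, the map $x\mapsto S_F(k-H_x)$ is a
contraction with constant $\eta/\eps$. By \eqref{fix} and Theorem
\ref{Lim},
\[
d_H(S_{F+H}(k),S_{F+H}(k'))\le\frac{\|k-k'\|/\eps}{1-\eta/\eps}
=\frac{\|k-k'\|}{\eps-\eta}
\]
for $\|k\|,\|k'\|<\eps-\eta$. This proves the first assertion, and shows
that the infimum is at least $\rho(F)$.

Now let $\eps>\rho(F)$. Take $k$ and $x_0$ from Lemma \ref{reduction},
and let $(\bar x,\bar q)$ solve \eqref{aux}. Put $u=\bar q/\|\bar q\|$
and
\[
H_x=-k-\bar q+\min\{\eps|x-\bar x|,\ \|\bar q\|/2\}\,u .
\]
Then $\|H\|\le\eps$ and $\bar x\in S_{F+H}(0)$. Let
$0<\tau<\|\bar q\|/2$, and suppose that some $x\in S_{F+H}(-\tau u)$
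satisfies $\eps|x-\bar x|\le\|\bar q\|/2$. By \eqref{fix},
$x\in S_F(k+q)$ with $q=(\|\bar q\|-\eps|x-\bar x|-\tau)u$. But then
\[
\|q\|+\eps|x-x_0|\le\|\bar q\|+\eps|\bar x-x_0|-\tau,
\]
which contradicts the choice of $(\bar x,\bar q)$. Hence $S_{F+H}$ is
discontinuous at $0$, and the infimum is at most $\eps$.
\end{proof}

We now specialize to perturbations of the objectives. For a $C^2$ map
$h:\R^n\to\R^m$ put
\[
\|h\|_2=\max\{\sup_K|Dh|,\ \lip Dh\},\qquad
\|h\|_3=\max\{\|h\|_2,\ \lip D^2h\}.
\]

\begin{cor}\label{objectives}
Let $f:K\to\R^m$ be continuous. If $\|h\|_3<1/\kappa(f)$, then $f+h$ is
well--conditioned and
\[
c^*(f+h)\le\kappa(f+h)\le\frac{\kappa(f)}{1-\kappa(f)\|h\|_3}.
\]
If $\|h\|_3,\|h'\|_3\le\eta<1/\kappa(f)$, then
\[
d_H(WE_{f+h},WE_{f+h'})\le\frac{\kappa(f)}{1-\kappa(f)\eta}\,\|h-h'\|_2 .
\]
\end{cor}

\begin{proof}
Adding $h$ to $f$ amounts to the perturbation $H_x=h(x+\cdot)-h(x)$. It
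satisfies $\|H_x\|\le\|h\|_2$ and
$\lip H\le\max\{\lip Dh,\lip D^2h\}$. The first statement thus follows
from Theorem \ref{EY}. For the second, take an admissible $\eps>\eta$
and apply Theorem \ref{Lim} to $x\mapsto S_f(-H_x)$ and
$x\mapsto S_f(-H'_x)$. Then let $\eps\uparrow\rho(f)$.
\end{proof}

\begin{rem}
For $s>0$, the points of $S_f(\frac s2|\cdot|^2\e)$ are efficient, and
not only weakly so. Hence, if $\kappa(f)<\infty$, the efficient set is
dense in $WE_f$. The last estimate of Corollary \ref{objectives}
therefore holds for efficient sets too.
\end{rem}

\section{Condition number: probability estimates}

In this section $a$ is a random element of $Q$ whose $N$ coordinates are
independent, each with a density bounded by $1/\sigma$. We say that $K$
has \emph{format} $D\ge2$ if it is a Boolean combination of sets defined
by sign conditions on at most $D$ polynomials of degree at most $D$. By
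Corollary \ref{objectives}, $\rho(f+a)$ depends continuously on $a$, so
the events below are measurable.

We first show that a large condition number leaves a trace at
$J+1$ points, where $J=n+N+1$.

\begin{defn}
Let $f:\R^n\to\R^m$ be of class $C^1$. An \emph{$\eps$--certificate} for
$f$ consists of a point $x\in K$, a vector $\nu\in\R^n$, a matrix
$A\in\R^{m\times n}$ and, for $j=1,\dots,J$,
\[
y_j\in K,\quad d_j=y_j-x,\quad w_j,v_j\in\R^m_+,\quad r_j\in\R^m,\quad
R_j\in\R^{m\times n}.
\]
The $w_j$ are regarded as rows, and the following conditions are required.
\begin{itemize}
\item[(C1)] $|A|\le\eps$, $|r_j|\le\eps|d_j|^2$ and $|R_j|\le\eps|d_j|$.
\item[(C2)] $v_j=f(x)-f(y_j)+Ad_j+r_j$ and $\sum_jw_jv_j\le\eps$.
\item[(C3)] $w_j(A+R_j-Df(y_j))\in N_K^P(y_j)$, $\nu\in N_K^P(x)$, and
\[
\Big|\sum_jw_j(Df(x)-A-R_j)+\nu\Big|\le\eps .
\]
\item[(C4)] The largest absolute value of the $N$ numbers
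\[
L_{i\alpha}=\sum_jw_{ji}d_{j\alpha}\quad(i\le m,\ \alpha\le n),\qquad
L_0=\tfrac12\sum_{i,j}w_{ji}|d_j|^2
\]
lies in $[1/(2N),2]$.
\end{itemize}
\end{defn}

The numbers in (C4) are the coordinates of the linear functional
$L(q)=\sum_jw_jq(d_j)$ on $Q$. No bound is imposed on the weights $w_j$,
which may be very large when the $d_j$ are small.

\begin{lem}\label{certificate}
If $f$ is of class $C^2$ and $\eps$ is not admissible for $f$, then $f$
has a $2\eps$--certificate.
\end{lem}

\begin{proof}
Take $k$ and $x_0$ from Lemma \ref{reduction}. Put
$\psi(v)=\prod_i\max\{v_i,0\}^2$, which has a locally Lipschitz gradient,
and define
\[
v(x,y,q)=f(x)-f(y)+(k+q)(y-x),\qquad
\Theta(x,q)=\max_{y\in K}\psi(v(x,y,q)).
\]
For $x\in K$, the equality $\Theta(x,q)=0$ means that $x\in S_f(k+q)$.
Let $(x_\lambda,q_\lambda)$ minimize
\[
\|q\|+\eps|x-x_0|+\lambda\Theta(x,q)
\]
on $K\times Q$. The minimum does not exceed the value of \eqref{aux}.
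Hence, as $\lambda\to\infty$, the cluster points of these minimizers
solve \eqref{aux}, and $\lambda\Theta(x_\lambda,q_\lambda)\to0$. Fix a
large $\lambda$ and write $(x,q)$ for the minimizer. Then
\[
q\ne0,\qquad\|k+q\|<\eps,\qquad2m\lambda\Theta(x,q)<\eps .
\]

The subdifferential of $\Theta$ is the convex hull of the gradients in
$(x,q)$ taken at the maximizers $y$ \cite[Theorem 10.31]{RW}. We apply
the sum rule for limiting subdifferentials and Carath\'eodory's theorem
in dimension $n+N$. This gives maximizers $y_1,\dots,y_J$, coefficients
$c_j\ge0$ with sum $\lambda$, and a limiting normal $\nu$ to $K$ at $x$
with the following properties. Set $d_j=y_j-x$, $v_j=v(x,y_j,q)$ and
$w_j=c_j\nabla\psi(v_j)\ge0$. Then $-L$ is a subgradient of the norm of
$Q$ at $q$, and
\begin{equation}\label{statx}
\Big|\sum_jw_j\big(Df(x)-D(k+q)(d_j)\big)+\nu\Big|\le\eps .
\end{equation}

Since $q\ne0$, the dual norm of $L$ is one:
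$\sum_i(\sum_\alpha L_{i\alpha}^2)^{1/2}+L_0=1$. The maximum in (C4)
therefore lies in $[1/N,1]$. Since $L\ne0$, we have $\Theta(x,q)>0$.
Hence all components of all $v_j$ are positive, and $d_j\ne0$. Euler's
identity gives $\sum_jw_jv_j=2m\lambda\Theta(x,q)<\eps$. Define
\[
A=D(k+q)(0),\qquad r_j=(k+q)(d_j)-Ad_j,\qquad R_j=D(k+q)(d_j)-A .
\]
Then (C1) and (C2) hold. The point $y_j$ maximizes on $K$ a function
whose gradient is Lipschitz on $B$. This gradient is therefore a proximal
normal at $y_j$, which is the first condition in (C3). The inequality in
(C3) is \eqref{statx}.

It remains to make $\nu$ proximal. Replace $(x,\nu)$ by a nearby pair
with $\nu\in N_K^P(x)$. Keep $y_j,w_j,A,r_j,R_j$, and recompute $d_j$
and $v_j$. As $d_j\ne0$ and $v_j>0$, all conditions hold with $2\eps$
in place of $\eps$.
\end{proof}

The next lemma is the central estimate. We state it for piecewise
polynomial maps in view of Theorem \ref{smooth}.

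\begin{lem}\label{rare}
Let $K$ have format $D$. Let $f$ be of class $C^1$, and polynomial of
degree at most $D$ on each of the closed cubes $W_0,\dots,W_J$. The
probability that $f+a$ has an $\eps$--certificate with $x\in W_0$ and
$y_j\in W_j$ for all $j$ is at most $(DN)^{CN^5}\eps/\sigma$, where $C$
is an absolute constant.
\end{lem}

\begin{proof}
The proof has three steps.

\emph{Step 1: reduction to a line.} For a certificate and for $b\in Q$,
put
\[
L^x(b)=\sum_jw_j\big(b(y_j)-b(x)\big).
\]
The coordinates of this functional are the $L_{i\alpha}$ and
$L_0+\sum_{i,\alpha}L_{i\alpha}x_\alpha$. Since $|x|\le1$, condition (C4)
shows that
\begin{equation}\label{large}
|L^x(b)|\ge\frac1{2N^2}
\end{equation}
for one of the $N$ coordinate vectors $b$ of $Q$. Fix such a vector $b$,
and fix the other coordinates of $a$. Then $f+a=g_t$, where $g_t=g_0+tb$
and $t\in\R$. Let $T$ be the set of those $t$ for which $g_t$ has an
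$\eps$--certificate in the given cubes satisfying \eqref{large}. By
Fubini's theorem, it suffices to bound the measure of $T$ by
$(DN)^{CN^5}\eps$.

\emph{Step 2: a selection of bounded degree.} List all the entries of a
certificate, including those of $d_j$ and $v_j$, in a vector $u\in\R^V$.
Here $V=O(N^2)$. For $\theta>0$, let $Z_\theta(t)$ be the set of the
certificates considered in Step 1 for which $|u|\le\theta$ and all the
proximal normals satisfy \eqref{prox} with this $\theta$. The set
$Z_\theta(t)$ is compact. The semialgebraic sets
$T_\theta=\{t:Z_\theta(t)\ne\emptyset\}$ increase to $T$, so it is
enough to estimate their measure uniformly in $\theta$.

For $t\in T_\theta$, let $u(t)$ be the lexicographically smallest element
of $Z_\theta(t)$. The condition $u\in Z_\theta(t)$ has the form
$\forall y\,\Phi(t,u,y)$, with $y\in\R^n$. Here $\Phi$ is quantifier free
and involves $O(DN^2)$ polynomials of degree $O(D)$. The graph of the
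coordinate $u_\gamma$ is the set of the pairs $(t,z)$ such that
\[
\exists u\ \forall(y,u')\ \exists y'\quad
\big[\,u_\gamma=z\ \wedge\ \Phi(t,u,y)\ \wedge\
\big(u\le_{\rm lex}u'\ \vee\ \neg\Phi(t,u',y')\big)\big].
\]
Apply Theorem \ref{QE} to this formula. A graph has empty interior, so
each of its points is a zero of one of the nonzero polynomials in the
resulting description. Their product has degree at most
$\Delta=(DN)^{O(N^5)}$.

Put $M=1/(21N^3\eps)$. By Lemma \ref{logder}, outside a set of measure
$O(V\Delta^3/M)$, every $t\in T_\theta$ is an interior point at which $u$
is differentiable and
\begin{equation}\label{slow}
|\dot u_\gamma|\le M|u_\gamma|\qquad(\gamma=1,\dots,V).
\end{equation}
We complete the proof by showing that no such $t$ exists.

\emph{Step 3: differentiation of the certificate.} Differentiate the
identity $v_j=g_t(x)-g_t(y_j)+Ad_j+r_j$ with respect to $t$. Substitute
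\[
A\dot d_j=(A+R_j)(\dot y_j-\dot x)-R_j\dot d_j,
\]
multiply by $w_j$, and sum over $j$. The result is
\begin{align*}
L^x(b)={}&-\sum_jw_j\dot v_j+\sum_jw_j\big(Dg_t(x)-A-R_j\big)\dot x\\
&+\sum_jw_j\big(A+R_j-Dg_t(y_j)\big)\dot y_j\\
&+\sum_jw_j\dot Ad_j+\sum_jw_j\big(\dot r_j-R_j\dot d_j\big).
\end{align*}
We bound the absolute values of the five sums by means of \eqref{slow}.
\begin{itemize}
\item The first is at most $M\sum_jw_jv_j\le M\eps$, by (C2).
\item The curve $x(t)$ lies in $K$, so $\langle\nu,\dot x\rangle=0$. By
(C3), the second is at most $\eps|\dot x|\le M\eps$.
\item The curves $y_j(t)$ lie in $K$, so the third vanishes by (C3).
\item The fourth equals $\sum_{i,\alpha}\dot A_{i\alpha}L_{i\alpha}$. It
is at most $2mnM\eps$, by (C1) and (C4).
\item We have $|\dot r_j|\le M\eps|d_j|^2$ and
$|R_j\dot d_j|\le M\eps|d_j|^2$. The fifth is therefore at most
$4M\eps L_0\le8M\eps$.
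\end{itemize}
Altogether $|L^x(b)|\le10NM\eps<1/(2N^2)$, which contradicts
\eqref{large}.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{tail}
Let $K\subset B$ be compact of format $D$, and let $f$ be a polynomial
map of degree at most $D$. Put $\Gamma=(DN)^{CN^5}$, where $C$ is a
suitable absolute constant. Then, for every $t>0$,
\[
\Prob\{\kappa(f+a)>t\}\le\frac{\Gamma}{\sigma t},\qquad\text{and}\qquad
\mathbb E\log^+\big(\sigma\kappa(f+a)\big)\le1+\log\Gamma .
\]
In particular, let $0<\delta<1$. With probability at least $1-\delta$,
\[
d_H(WE_{f+a+h},WE_{f+a+h'})\le\frac{2\Gamma}{\delta\sigma}\,\|h-h'\|_2
\]
holds simultaneously for all $h,h'$ with
$\|h\|_3,\|h'\|_3\le\delta\sigma/(2\Gamma)$.
\end{thm}

\begin{proof}
If $\kappa(f+a)>t$, then $1/t$ is not admissible for $f+a$. By Lemma
\ref{certificate}, $f+a$ has a $(2/t)$--certificate. Lemma \ref{rare},
with all the cubes equal to $[-1,1]^n$, gives the tail bound. Integrating
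$\Prob\{\log(\sigma\kappa)>u\}\le\min\{1,\Gamma e^{-u}\}$ over $u>0$ gives
the bound on the expectation. The last assertion follows from Corollary
\ref{objectives}.
\end{proof}

Neither the order $1/t$ nor the presence of an exponential factor can be
improved. In the two examples below, the coordinates $(P,s)$ of $a$ are
uniform on $[-1,1]$.

\begin{example}
Let $n=m=1$, $K=[-1,1]$ and $f=0$. If $s<0$, the map $WE_a(p)$ jumps at
$p=P$, so that $\kappa(a)\ge1/|P|$. Hence
$\Prob\{\kappa(a)>t\}\ge1/(2t)$ for $t\ge1$.
\end{example}

\begin{example}
Let $n\ge3$, $c=n^{-1/2}$ and $K=\{0,c\}^n$. Put
$\varphi(x)=\sum_{\alpha<n}2^{-\alpha}x_\alpha/c$, and consider the two
quadratic objectives
\[
f_{1,2}(x)=\pm M\varphi(x)+(8\varphi(x)-4)x_n .
\]
For large $M$, points with different values of $\varphi$ are incomparable
for all $a$ and all tilts with $|p|\le3$. Let $x\in K$ have $x_n=0$, and
let $e_n$ be the last coordinate vector. For $|\theta|\le3$, the point
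$x+ce_n$ then belongs to $WE_{f+a}(\theta e_n)$ exactly when
\[
\theta\ge8\varphi(x)-4+\min_iP_{in}+sc/2 .
\]
For a suitable $x$, the right--hand side has absolute value at most
$2^{4-n}$. Therefore $\kappa(f+a)\ge2^{n-4}$ for every $a$.
\end{example}

Certificates survive perturbations that are small up to order three.
This allows us to treat objectives that are not algebraic.

\begin{thm}\label{smooth}
Let $K\subset B$ be compact and semialgebraic. Let $f:\R^n\to\R^m$ be of
class $C^l$, where $l>3+n(J+1)$ is an integer, and put
$\beta=n(J+1)/(l-3)$. There is a constant $C$, depending on $f$, $K$ and
$l$, such that
\[
\Prob\{\kappa(f+a)>t\}\le C\sigma^{-1}t^{-1+\beta}\qquad(t\ge1).
\]
In particular, $f+a$ is well--conditioned for almost every $a\in Q$.
\end{thm}

\begin{proof}
Put $\eps=1/t$ and $\tau=\eps^{1/(l-3)}$. The tensor product B--splines
of degree four on the grid $\tau\mathbb Z^n$ form a $C^3$ partition of
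unity. Multiply each of them by the Taylor polynomial of $f$ of degree
$l-1$ at a point of its support, and take the sum. We obtain a $C^3$ map
$\tilde f$ that is polynomial on each cube of the grid, with degree
bounded in terms of $l$ and $n$. The derivatives of $h=f-\tilde f$ up to
order three are $O(\tau^{l-3})=O(\eps)$ on $B$.

If $\kappa(f+a)>t$, then $f+a$ has a $2\eps$--certificate. Replace
$A,r_j,R_j$ in it by
\[
A-Dh(x),\qquad r_j-\big(h(y_j)-h(x)-Dh(x)d_j\big),\qquad
R_j-\big(Dh(y_j)-Dh(x)\big),
\]
and replace $f$ by $\tilde f$. The vectors $v_j$, the normals at the
$y_j$ and the numbers in (C4) are unchanged. Condition (C1) holds with
$O(\eps)$ in place of $\eps$. The sum in (C3) changes by
\[
\sum_jw_j\big(Dh(y_j)-Dh(x)\big)
=\sum_{i,\alpha}L_{i\alpha}\nabla\partial_\alpha h_i(x)+O(\eps L_0)
=O(\eps).
\]
Thus $\tilde f+a$ has an $O(\eps)$--certificate. There are
$O(\tau^{-n(J+1)})=O(\eps^{-\beta})$ choices for the cubes containing
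$x,y_1,\dots,y_J$. Apply Lemma \ref{rare} to each of them.
\end{proof}

\begin{cor}\label{dense}
If $K\subset B$ is compact and semialgebraic and $l\ge3$ is an integer,
the well--conditioned problems form an open dense subset of
$C^l(B,\R^m)$.
\end{cor}

\begin{proof}
Every $h\in C^3(B,\R^m)$ has an extension to $\R^n$ with
$\|h\|_3\le C\|h\|_{C^3(B)}$. Openness therefore follows from Corollary
\ref{objectives}. Polynomials are dense, so density follows from Theorem
\ref{tail}, applied with arbitrarily small noise.
\end{proof}

\section{Condition number: failure of second order distances}

We now show that Corollaries \ref{objectives} and \ref{dense} have no
second order analogue. This remains so if $\kappa$ is replaced by the
smaller number $c^*$, and if all objectives receive the same
perturbation.

\begin{thm}\label{second}
Let $K=B$ and $n\ge m\ge3$. There is a nonempty open set
$\mathcal U\subset C^2(B,\R^m)$ with the following properties.
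\begin{itemize}
\item[i)] Every $f\in\mathcal U$ is a $C^2$ limit of maps $g=f+h\e$, with
$h$ real valued, for which $p\mapsto WE_g(p)$ is discontinuous at $0$.
\item[ii)] The equality $c^*(f)=\infty$ holds on a residual subset of
$\mathcal U$.
\end{itemize}
\end{thm}

\begin{proof}
After a dilation we may work on the ball $K$ of radius $5$. Write
$x=(y,\zeta)$, with $y\in\R^{m-1}$ and $\zeta=(z,w)\in\R\times\R^{n-m}$.
Consider
\begin{gather*}
G^0=\tfrac14z^4+\tfrac12y_1z^2-y_2z+\tfrac12|w|^2,\\
f^0_m=-\frac1m\sum_{i<m}y_i+\delta G^0,\qquad f_i^0=f_m^0+y_i\quad(i<m).
\end{gather*}
The function $\omega(y)=\max\{0,y_1,\dots,y_{m-1}\}-\frac1m\sum_iy_i$
satisfies $\omega(y)\ge c|y|$ for some $c>0$. Choose $\delta>0$ so that
$\delta|\nabla_yG^0|<c/2$ on $\Omega=[-6,6]^n$. The set $\mathcal U$ will
be a small neighborhood of $f^0$.

Let $f\in\mathcal U$, and extend $f-f^0$ to a $C^2$--small map on $\R^n$.
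The functions $f_i-f_m$ $(i<m)$, together with $\zeta$, form a coordinate
system $C^2$--close to the original one. We denote these coordinates by
$\xi=(y,\zeta)$. In them, $f$ has the same form as $f^0$, with a function
$G$ that is $C^2$--close to $G^0$ on $\Omega$. The feasible set is
contained in $\Omega$ and contains the ball $|\xi|\le4$. We have
\[
\max_i\,[f_i(\xi')-f_i(\xi)]=\omega(y'-y)+\delta\big(G(\xi')-G(\xi)\big).
\]
Since $\delta|\nabla_yG|<c$, a feasible point that minimizes $G$ on its
fibre $\{y=\text{const}\}\cap\Omega$ is weakly efficient. Conversely, an
interior weakly efficient point minimizes $G$ locally on its fibre.

\emph{Step 1: some fibre has a degenerate minimizer.} Let
$(y_1,y_2)\in[-1,1]^2$, and set the other $y_i$ equal to zero. The
function $G$ is strongly convex in $w$. Minimizing over $w$ gives a
function $\hat G(y_1,y_2,z)$ that is $C^2$--close to
$\frac14z^4+\frac12y_1z^2-y_2z$. Let $M(y_1,y_2)$ be its set of minimizers
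in $z$. The map $M$ has closed graph. Comparison with the model gives the
following facts.
\begin{itemize}
\item All minimizers satisfy $|z|<2$, and $M$ is a singleton if $y_1=1$
or $y_2=\pm1$.
\item The sets $M(-1,y_2)$ never contain $0$, and $M(-1,-1)<0<M(-1,1)$.
\item Since $\hat G_{zy_2}<0$, we have $\max M(y_1,y_2)\le\min M(y_1,y_2')$
whenever $y_2<y_2'$.
\end{itemize}

Suppose that $\hat G_{zz}>0$ at every minimizer. Then all the sets
$M(y_1,y_2)$ are finite. Let $I$ be the set of those $y_1$ for which
$M(y_1,\cdot)$ is single valued, and hence continuous. We have $1\in I$
and $-1\notin I$. The set $I$ is open in $[-1,1]$, because two distinct
minimizers with a common limit would force $\hat G_{zz}=0$ at the limit.

The set $I$ is also closed. Let $y_1^j\in I$ tend to $y_1$, and suppose
that $z<z'$ both belong to $M(y_1,y_2)$. Choose
$z''\in(z,z')\setminus M(y_1,y_2)$. We have $M(y_1,-1)<z''<M(y_1,1)$. For
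large $j$, the intermediate value theorem gives $z''=M(y_1^j,y_2^j)$ for
some $y_2^j$. In the limit, $z''\in M(y_1,y_2'')$ for some $y_2''$.
Monotonicity forces $y_2''=y_2$, which is absurd. Thus $I$ is open and
closed, a contradiction.

There is therefore a point $\bar\xi$, with $|\bar\xi|<3$, that minimizes
$G$ on its fibre and at which $D^2_{\zeta\zeta}G$ is singular. Translate
$\bar\xi$ to the origin and normalize $G(0)=0$. Rotate the coordinates
$\zeta$ so that the $z$--axis lies in the kernel of this Hessian. The
coordinate $z$ is still an affine function of the original variable $x$,
so subtracting $\theta z$ from all objectives is a tilt.

\emph{Step 2: proof of i).} Let $T$ be the Taylor polynomial of $G$ of
degree two at $0$. Then $T(0,\zeta)\ge0$, $T_z(0,\zeta)=0$ and $T_{zz}=0$.
Choose smooth compactly supported functions $\chi,\chi_1$ with values in
$[0,1]$, as follows. The function $\chi$ equals $1$ for $|\xi|\le1$ and
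$0$ for $|\xi|\ge2$. The function $\chi_1$ equals $0$ for $|\xi|\le1/2$
and $1$ for $1\le|\xi|\le2$. Given a small $\eta>0$, put
\[
\tilde G=G+\chi(\xi/\tau)\big[T-G+\eta|y|^2(1-z^2)\big]
+\eta\tau^2\chi_1(\xi/\tau).
\]
If $\tau$ is small enough, then $\|\tilde G-G\|_{C^2}=O(\eta)$, and
$|T-G|\le\eta\tau^2$ for $|\xi|\le2\tau$. Hence $\tilde G\ge T$ for
$|\xi|\le\tau$, and $\tilde G\ge G$ elsewhere. The origin thus minimizes
$\tilde G$ on its fibre, and it is weakly efficient for
$g=f+\delta(\tilde G-G)\e$.

For $|\xi|<\tau/2$ we have $\tilde G_{zz}=-2\eta|y|^2$, and $\tilde G_z=0$
when $y=0$. A weakly efficient point of $g-\theta z\e$ in this region must
satisfy $\delta\tilde G_z=\theta$ and $\tilde G_{zz}\ge0$. This gives
$y=0$, and then $\theta=0$. So, for every $\theta\ne0$, the region
contains no solution of the tilted problem. This proves i).

\emph{Step 3: proof of ii).} Fix an integer $j\ge1$. Take $g$ as in Step 2,
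and let $\bar x$ be the point $\bar\xi$ in the original coordinates. There
are $r>0$ and a tilt $p$, with $0<|p|<1/j$ and $j|p|<r/2$, such that
$d(\bar x,WE_g(p))>r$. By the closed graph property, this inequality
persists under uniformly small changes of $g$.

Add to $g$ a small positive multiple of $|x-\bar x|^2\e$. Then $\bar x$ is
the only minimizer of $\max_i[g_i(\cdot)-g_i(\bar x)]$. For $g'$ uniformly
close to this new $g$, the minimizers of $\max_i[g'_i(\cdot)-g_i(\bar x)]$
are weakly efficient for $g'$ and lie within $r/2$ of $\bar x$. Hence
$d_H(WE_{g'}(0),WE_{g'}(p))>j|p|$.

Consequently, this last inequality holds for some $0<|p|<1/j$ on an open
dense subset of $\mathcal U$. On the intersection of these subsets over
$j$ we have $c^*=\infty$.
\end{proof}

By Theorem \ref{tail}, the set $\mathcal U$ contains polynomial maps with
$c^*\le\kappa<\infty$. By Theorem \ref{second}, their $d^*$--distance on
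$B$ from the problems with $c^*=\infty$ is zero. For $n\ge m\ge3$, the
distance inequality of \cite{BMMP} therefore cannot be extended to
nonconvex objectives in its original pseudodistance.

\section{Conclusions}

Sensitivity, distance to ill--conditioning and the likelihood of bad
instances can all be expressed through one condition number, for global
solutions of nonconvex problems and for arbitrary smooth perturbations of
the objectives. The price is one more derivative in the distance, and for
$n\ge m\ge3$ it cannot be avoided.

Three points are left open. The equality in Theorem \ref{EY} is attained
by perturbations that need not come from objective functions. We do not
know whether the distance under perturbations of the objectives alone is
comparable to $1/\kappa$. Next, the power $N^5$ in Theorem \ref{tail}
comes from general quantifier elimination and is presumably far from the
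best one. Finally, we have not determined the least smoothness for which
the almost everywhere conclusion of Theorem \ref{smooth} holds.

\end{document}
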